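\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{Which constraint sets make the difference-of-convex algorithm globally convergent for the broadcast log-determinant problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jiang proposed an extended Polyak--\L{}ojasiewicz condition for the difference-of-convex algorithm (DCA) on a compact convex set, and applied it to the minimization of $-\log\det(X+\Sigma_1)+\lambda\log\det(X+\Sigma_2)$ over a matrix interval.
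This paper determines how far their result extends to other compact convex sets of positive semidefinite matrices.
DCA reaches the global optimum from every starting point, for all $\Sigma_1,\Sigma_2\succ0$ and $\lambda>1$, if and only if the set contains every matrix between the harmonic and the arithmetic mean of any two of its points.
The same property characterizes their condition, which then holds with an explicit constant that does not involve the dimension.
It follows that, in dimension at least two, irredundant linear inequalities leaving a nonempty interior can be added to the interval exactly when their coefficient matrices are positive semidefinite.
Any other such inequality traps DCA on an open set of data and starting points.
Moreover, for each fixed rational $\lambda>1$, one linear inequality defeats every efficient algorithm unless $\mathrm P=\mathrm{NP}$.
A lower bound on one diagonal entry makes high-precision solution NP-hard.
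A lower bound on a weighted trace makes it NP-hard to reach an error proportional to the dimension, even for uniformly well-conditioned data.
\end{abstract}

\section{Introduction}

We study the difference-of-convex (DC) program
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\text{minimize} & f(X)=-\log\det(X+\Sigma_1)+\lambda\log\det(X+\Sigma_2)\\
\text{subject to} & X\in\cC,
\end{array}
\end{equation}
where $\cC$ is a nonempty, compact, convex set of positive semidefinite (PSD) $n\times n$ matrices.
The \emph{data} are $\Sigma_1,\Sigma_2\succ0$ and $\lambda>1$.
When $\cC$ is an interval $\{0\preceq X\preceq C\}$, the optimal values describe the capacity region of the two-receiver Gaussian broadcast channel \cite{WSS06,GN14}.
Write $f=g-h$ with $g(X)=-\log\det(X+\Sigma_1)$ and $h(X)=-\lambda\log\det(X+\Sigma_2)$.
The \emph{difference-of-convex algorithm} (DCA) is the iteration
\begin{equation}\label{eq:dca}
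X^{(k+1)}=\argmin_{X\in\cC}\big(g(X)-\ip{\nabla h(X^{(k)})}{X}\big).
\end{equation}

Yao and Jiang \cite{YJ23} showed that DCA converges linearly to the global optimum under a Polyak--\L{}ojasiewicz (PL) condition that accounts for the constraint set, and stated that \eqref{eq:prob} satisfies this condition on an interval.
Their computational framework is designed for intersections of simple sets, so one would like to add further constraints.
Power budgets and minimum received-power requirements are common examples in related channel models \cite{MOT20,BU16,SXW14}.
This raises the question of which constraints preserve global convergence.

The answer is a single geometric property.
Call $\cC$ \emph{mean-closed} if it contains every matrix that lies, in the semidefinite order, between the harmonic and the arithmetic mean of two of its points.
Theorem~\ref{thm:main} shows that DCA is globally convergent for all data if and only if $\cC$ is mean-closed, and that this is also equivalent to the PL condition of \cite{YJ23} for all data.
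Thus no weaker hypothesis could cover one more constraint set.
For a general set that is not mean-closed, the failure exhibited is a nonoptimal fixed point with $\lambda$ close to one.
For sets with a suitable flat piece, Theorem~\ref{thm:trap} gives a robust failure for every $\lambda>1$.
This settles the case of linear constraints.

The obstruction is not specific to DCA.
For each fixed rational $\lambda>1$, solving \eqref{eq:prob} to high precision is NP-hard on the set $\{0\preceq X\preceq I,\ X_{nn}\ge1/2\}$ (Theorem~\ref{thm:entry}).
With one constraint $\ip AX\ge\frac12\tr A$, $A\succ0$, in place of the last inequality, even an additive error $\varepsilon_0n$ is NP-hard to achieve on well-conditioned instances (Theorem~\ref{thm:apx}).
If that inequality is reversed, DCA reaches error $\varepsilon n$ on such instances in $O(\log(1/\varepsilon))$ iterations.

Section~\ref{sec:prelim} collects background and earlier work.
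The characterization is proved in Section~\ref{sec:char} and applied to linear constraints in Section~\ref{sec:linear}.
Section~\ref{sec:hard} contains the complexity lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Background and related work}\label{sec:prelim}

The symmetric and the PSD matrices of order $n$ are denoted by $\bS^n$ and $\bS^n_+$.
We write $\ip AB=\tr(A^TB)$ and $[A,B]=AB-BA$.
The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_\op$, and $A^\dagger$ is the pseudoinverse.
The normal cone of $\cC$ at $X$ is $N_\cC(X)$, the optimal value of \eqref{eq:prob} is $f^\star$, and $S_i(X)=(X+\Sigma_i)^{-1}$.
The \emph{condition number} $\kappa$ is the ratio of the largest to the smallest eigenvalue among the matrices $X+\Sigma_i$ with $X\in\cC$, $i=1,2$.

\subsection{DCA and the extended PL condition}

A point $X\in\cC$ is \emph{stationary} if $-\nabla f(X)=S_1(X)-\lambda S_2(X)\in N_\cC(X)$.
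Since $g$ is strictly convex, the stationary points are exactly the fixed points of \eqref{eq:dca}.
Let $d_h(Z,X)=h(Z)-h(X)-\ip{\nabla h(X)}{Z-X}$ be the Bregman distance of $h$.
The iterate $X^{(k+1)}$ minimizes the convex function $f+d_h(\cdot,X^{(k)})$ over $\cC$.
Hence
\begin{equation}\label{eq:segment}
f(Z)+d_h(Z,X^{(k)})\le f(X^{(k)})\quad\text{for all $Z$ on the segment from $X^{(k)}$ to $X^{(k+1)}$.}
\end{equation}
A congruence $X\mapsto\Theta X\Theta^T$, applied also to $\Sigma_1$ and $\Sigma_2$, changes $f$ by a constant and commutes with DCA.

Global rates for unconstrained DCA under PL-type conditions were obtained in \cite{AdZ23,FFS23}.
The \emph{extended PL condition} of \cite{YJ23} asks for a $\mu>0$ such that
\begin{equation}\label{eq:pl}
\mu(f(X)-f^\star)\le d_{h^*}(\nabla g(X)+N,\nabla h(X))\quad\text{for all }X\in\cC,\ N\in N_\cC(X).
\end{equation}
By the definition of the conjugate $h^*$, the right-hand side equals
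\begin{equation}\label{eq:sup}
\sup_{Z\succ-\Sigma_2}\big(\ip{\nabla f(X)+N}{Z-X}-d_h(Z,X)\big).
\end{equation}
At $X=X^{(k+1)}$ and $N=\nabla h(X^{(k)})-\nabla g(X^{(k+1)})$, it is $d_h(X^{(k+1)},X^{(k)})$.
So \eqref{eq:segment} and \eqref{eq:pl} give the rate of \cite[Theorem~1]{YJ23}:
\begin{equation}\label{eq:rate}
f(X^{(k+1)})-f^\star\le(1+\mu)^{-1}(f(X^{(k)})-f^\star).
\end{equation}
In \cite{YJ23}, condition \eqref{eq:pl} is imposed only for $\|N\|_F\le r$, with $r$ large enough to cover the normals just used.
Theorem~\ref{thm:main} holds for either version.

\subsection{Global optimality for log-determinant problems}

The closest earlier result is due to Lau, Nair, and Yao \cite{LNY22}.
They showed that \eqref{eq:prob} has a unique local minimizer on an interval, using the rotation argument of Geng and Nair \cite{GN14}.
Identity \eqref{eq:identity} below is an infinitesimal form of that argument.
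For the wiretap objective ($\lambda=1$) under a power constraint, Mukherjee et al.\ \cite{MKJ21} proved global optimality of stationary points by combining the optimality conditions at two points.
A Blahut--Arimoto method for the interval problem is given in \cite{JGS25}.

Proposition~1 of \cite{YJ23} asserts the extended PL condition on an interval.
Its proof uses the interval only through compactness and convexity, and our counterexamples show that these properties do not suffice.
The proposition itself is true, and it is a special case of Theorem~\ref{thm:main}.

We are not aware of an earlier necessary condition on $\cC$, or of a complexity lower bound for \eqref{eq:prob} with one added inequality.
Our characterization is in the spirit of Motzkin's theorem on nearest points and its Bregman versions \cite{BWYY09}.
NP-hardness of general quadratic optimization over projection matrices is proved in \cite{LLY24}, but the objective in \eqref{eq:prob} has only two coefficient matrices.
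The use of a Cayley expander acting by conjugation in Section~\ref{sec:apx} comes from the theory of quantum expanders \cite{Har08}.

\section{Mean-closed sets and global convergence of DCA}\label{sec:char}

\subsection{Mean-closed sets}

The harmonic mean of $X,Y\in\bS^n_+$ is
\[
H(X,Y)=\tfrac12(X+Y)-\tfrac12(Y-X)(X+Y)^\dagger(Y-X).
\]
It is PSD, it is monotone in each argument, and it equals $2(X^{-1}+Y^{-1})^{-1}$ when $X,Y\succ0$ \cite{AD69}.

\begin{definition}
A convex set $\cC\subseteq\bS^n_+$ is \emph{mean-closed} if $X,Y\in\cC$ and $H(X,Y)\preceq Z\preceq\frac12(X+Y)$ imply $Z\in\cC$.
\end{definition}

Intersections of mean-closed sets are mean-closed.
The following examples are immediate from the definition.
\begin{itemize}
\item Convex sets that contain $Z$ whenever they contain some $X\succeq Z\succeq0$.
These include the sets defined by $X\preceq C$ or by $\ip AX\le b$ with $A\succeq0$, and hence sum-power, per-antenna, and interference constraints.
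\item The sets $\{X\mid X\succeq L\}$ with $L\succeq0$.
\item The sets $\{X\succ0\mid\ip AX+\ip B{X^{-1}}\le b\}$ with $A\succeq0$ and $B\succ0$.
Indeed, the matrix $Z$ in the definition satisfies both $Z\preceq\frac12(X+Y)$ and $Z^{-1}\preceq\frac12(X^{-1}+Y^{-1})$.
\end{itemize}

For $X,Y\succeq0$, $\Sigma\succ0$, and $\Delta=Y-X$, define
\begin{equation}\label{eq:dir}
D_\Sigma(X,Y)=\Delta-\Delta(Y+\Sigma)^{-1}\Delta=(X+\Sigma)\big((X+\Sigma)^{-1}-(Y+\Sigma)^{-1}\big)(X+\Sigma).
\end{equation}

\begin{prop}\label{prop:geom}
For a nonempty, compact, convex set $\cC\subset\bS^n_+$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cC$ is mean-closed.
\item[(ii)] The set $\mathcal T_\Sigma=\{(X+\Sigma)^{-1}\mid X\in\cC\}$ is convex for every $\Sigma\succ0$.
\item[(iii)] $\ip N{D_\Sigma(X,Y)}\le0$ for all $X,Y\in\cC$, $N\in N_\cC(X)$, and $\Sigma\succ0$.
\end{enumerate}
\end{prop}

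\begin{proof}
(i)$\Leftrightarrow$(ii).
Fix $X,Y\in\cC$, and put $P=X+Y$ and $\Delta=Y-X$.
The midpoint of $(X+\Sigma)^{-1}$ and $(Y+\Sigma)^{-1}$ is $(Z_\Sigma+\Sigma)^{-1}$, where
\[
Z_\Sigma=\tfrac12P-\tfrac12\Delta(P+2\Sigma)^{-1}\Delta .
\]
Since $-P\preceq\Delta\preceq P$, we have $\Delta=P^{1/2}R$ with $R=(P^\dagger)^{1/2}\Delta$.
Thus $Z_\Sigma=\frac12P-\frac12R^TKR$, with $K=P^{1/2}(P+2\Sigma)^{-1}P^{1/2}$.
As $\Sigma$ varies, the restriction of $K$ to the range of $P$ takes exactly the values $0\prec K\prec I$.
The image of $\{0\preceq K\preceq I\}$ under $K\mapsto R^TKR$ is the interval from $0$ to $R^TR=\Delta P^\dagger\Delta$.
So the closure of $\{Z_\Sigma\mid\Sigma\succ0\}$ is the interval from $H(X,Y)$ to $\frac12P$.
The equivalence follows because $\cC$ is closed and a closed midpoint-convex set is convex.

(ii)$\Rightarrow$(iii).
The curve $\big((1-t)(X+\Sigma)^{-1}+t(Y+\Sigma)^{-1}\big)^{-1}-\Sigma$, $t\in[0,1]$, lies in $\cC$.
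It starts at $X$ with velocity $D_\Sigma(X,Y)$.

(iii)$\Rightarrow$(ii).
Let $T$ lie in the convex hull of $\mathcal T_\Sigma$, and let $\bar T=(X+\Sigma)^{-1}$ be a point of $\mathcal T_\Sigma$ nearest to $T$ in the Frobenius norm.
The first-order condition in the variable $X$ is $\bar T(\bar T-T)\bar T\in N_\cC(X)$.
By (iii) and \eqref{eq:dir}, $\ip{\bar T-T}{\bar T-T'}\le0$ for all $T'\in\mathcal T_\Sigma$.
This inequality extends to the convex hull, and the choice $T'=T$ gives $T=\bar T$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
For a nonempty, compact, convex set $\cC\subset\bS^n_+$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cC$ is mean-closed.
\item[(b)] For all data, the extended PL condition \eqref{eq:pl} holds with some $\mu>0$.
\item[(c)] For all data and all $X^{(0)}\in\cC$, the DCA iterates satisfy $f(X^{(k)})\to f^\star$.
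\item[(d)] For all data, every stationary point of \eqref{eq:prob} is a global minimizer.
\end{enumerate}
When these statements hold, the stationary point is unique, and \eqref{eq:pl} and \eqref{eq:rate} hold with
\[
\mu=\frac{(\lambda-1)^2}{8\lambda^2\kappa^6}.
\]
When they fail, for every $\lambda>1$ close enough to $1$ there are $\Sigma_1,\Sigma_2\succ0$ for which DCA has a nonoptimal fixed point.
\end{theorem}

\begin{proof}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) follow from \eqref{eq:rate} and the fact that stationary points are fixed points.

(d)$\Rightarrow$(a).
Suppose $\cC$ is not mean-closed.
By Proposition~\ref{prop:geom}, there are $X,Y\in\cC$, $N\in N_\cC(X)$, and $\Sigma\succ0$ with $\ip N{D_\Sigma(X,Y)}>0$.
Put $P=X+\Sigma$ and $\Delta=Y-X$, and choose
\[
\Sigma_2=\Sigma,\qquad\Sigma_1=(\lambda P^{-1}+\epsilon N)^{-1}-X .
\]
For $(\lambda,\epsilon)$ near $(1,0)$ we have $\Sigma_1\succ0$.
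For $\epsilon>0$ the point $X$ is stationary, because $S_1(X)-\lambda S_2(X)=\epsilon N$.
Moreover,
\[
f(Y)-f(X)=-\log\det\big(I+(\lambda P^{-1}+\epsilon N)\Delta\big)+\lambda\log\det(I+P^{-1}\Delta).
\]
At $(\lambda,\epsilon)=(1,0)$ this expression vanishes, and its derivative in $\epsilon$ is
\[
-\tr\big(N\Delta(P+\Delta)^{-1}P\big)=-\ip N{D_\Sigma(X,Y)}<0 .
\]
Fix a small $\epsilon>0$ that makes the expression negative at $\lambda=1$.
It stays negative for all $\lambda$ near $1$, so $X$ is not optimal.
This also proves the last assertion.

(a)$\Rightarrow$(b).
After scaling, $I\preceq X+\Sigma_i\preceq\kappa I$ on $\cC$.
Let $X^\star$ be a global minimizer, and fix $X\in\cC$ and $N\in N_\cC(X)$.
Put
\[
\Delta=X^\star-X,\qquad R=\nabla f(X)+N,\qquad D=D_{\Sigma_2}(X,X^\star),\qquad D'=D_{\Sigma_1}(X^\star,X),
\]
and $b_{ij}=\tr(S_i(X)\Delta S_j(X^\star)\Delta)$.
Since $S_i(X)-S_i(X^\star)=S_i(X)\Delta S_i(X^\star)$, for both $i=1$ and $i=2$ we have
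\[
\ip{S_i(X)}D+\ip{S_i(X^\star)}{D'}=b_{ii}-b_{i2}-b_{1i}=-b_{12}.
\]
As $\nabla f=\lambda S_2-S_1$, this gives
\begin{equation}\label{eq:identity}
\ip{\nabla f(X)}D+\ip{\nabla f(X^\star)}{D'}=-(\lambda-1)b_{12}.
\end{equation}
Proposition~\ref{prop:geom}(iii) gives $\ip ND\le0$ and $\ip{\nabla f(X^\star)}{D'}\ge0$.
Also $b_{12}\ge\kappa^{-2}\|\Delta\|_F^2$.
Therefore
\begin{equation}\label{eq:eb}
-\ip RD\ge(\lambda-1)\kappa^{-2}\|\Delta\|_F^2 .
\end{equation}
If $X$ is stationary we may take $R=0$, and then $X=X^\star$.
This proves uniqueness.

The Hessian of $h$ on $\cC$ is at most $\lambda$ times the identity, $g$ is convex, and $\ip N\Delta\le0$.
Hence $f^\star\ge f(X)+\ip R\Delta-\frac\lambda2\|\Delta\|_F^2$.
Combined with \eqref{eq:eb}, this shows that $V=\Delta+\frac{\lambda\kappa^2}{\lambda-1}D$ satisfies
\begin{equation}\label{eq:V}
-\ip RV\ge f(X)-f^\star+\tfrac\lambda2\|\Delta\|_F^2 .
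\end{equation}
Let $w=2\lambda\kappa^3/(\lambda-1)$, so that $\mu=1/(2w^2)$.
From $D=\Delta S_2(X^\star)(X+\Sigma_2)$ we get $\|V\|\le w\|\Delta\|$ in both the Frobenius and the spectral norm.
Since $\|\Delta\|_\op\le\kappa$, it follows that $\|\mu V\|_\op\le\frac12$.
Apply the inequality $u-\log(1+u)\le u^2$, valid for $u\ge-\frac12$, to the eigenvalues of $-\mu S_2(X)^{1/2}VS_2(X)^{1/2}$.
The result is
\[
d_h(X-\mu V,X)\le\lambda\mu^2\|V\|_F^2\le\tfrac{\lambda\mu}2\|\Delta\|_F^2 .
\]
By \eqref{eq:V}, the point $Z=X-\mu V$ gives the value at least $\mu(f(X)-f^\star)$ in \eqref{eq:sup}.
This is \eqref{eq:pl}.
\end{proof}

The initial gap is at most $(1+\lambda)n\log\kappa$.
So on a mean-closed set, with $\lambda$ and $\kappa$ fixed, DCA reaches error $\varepsilon n$ in $O(\log(1/\varepsilon))$ iterations, uniformly in $n$ and $\cC$.

\section{Application to linear constraints}\label{sec:linear}

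The fixed point constructed in Theorem~\ref{thm:main} could be a saddle point.
We now show that a flat piece of the boundary with the wrong normal causes a failure that survives perturbation.

\begin{theorem}\label{thm:trap}
Suppose there are $\bar X\in\cC$, $A\in N_\cC(\bar X)$, and vectors $u\ne0$ and $w$ such that
\[
w^TAw<0,\qquad\bar X\pm(uw^T+wu^T)\in\cC .
\]
Then for every $\lambda>1$ there is a nonempty open set of pairs $(\Sigma_1,\Sigma_2)$ with the following properties.
Problem \eqref{eq:prob} has a local minimizer that is not global, and $\lim_kf(X^{(k)})>f^\star$ for all $X^{(0)}$ in a nonempty, relatively open subset of $\cC$.
\end{theorem}

\begin{proof}
Normality of $A$ gives $u^TAw=0$.
After a congruence we may assume $u=e_1$, $w=e_n$, and $A=\diag(A_0,-1)$.
Write
\[
X=\begin{bmatrix}U&x\\x^T&z\end{bmatrix},\qquad\xi=x_1-\bar x_1,
\]
where bars refer to the blocks of $\bar X$.
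Let $\cC_+$, $\cC_-$, and $\cC_0$ be the subsets of $\cC$ on which $\xi\ge0$, $\xi\le0$, and $\xi=0$.
On the slice $\mathcal F=\{X\in\cC\mid U=\bar U\}$ we have $z\ge\bar z$, and $\mathcal F$ contains points with $z=\bar z$ and $\xi=-1,0,1$.
For a continuous function $\psi$ on $\mathcal F$, let $m_+,m_-,m_0$ be its minima over the intersections of $\mathcal F$ with the three subsets.
Say that $\psi$ \emph{separates} if $\max\{m_+,m_-\}<m_0$ and $m_+\ne m_-$.
This property is stable under small uniform perturbations.

Fix $\eta>0$ with $2\eta\lambda\|\bar U\|_\op<1$.
The function $z-\eta\xi^2$ has $m_0=\bar z$ and $m_\pm\le\bar z-\eta$.
If $m_+=m_-$, replace $\xi^2$ by $(\xi-\delta)^2$ with a small $\delta>0$; otherwise let $\delta=0$.
Up to a constant, the replacement adds $2\eta\delta\xi$, which strictly lowers $m_-$ and does not lower $m_+$.
Hence, for small $\eta'\in(0,\eta)$, the function
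\[
\psi(X)=z-(x-p)^TS(x-p),\qquad p=\bar x+\delta e_1,\quad S=\eta e_1e_1^T+\eta'I,
\]
separates, and $S^{-1}\succ\lambda\bar U$.
For small $\tau>0$, define the positive definite matrices
\[
\Sigma_1=\begin{bmatrix}\lambda^{-1}S^{-1}-\bar U&0\\0&\tau^{-2}\end{bmatrix},\qquad
\Sigma_2=\begin{bmatrix}S^{-1}-\bar U&-p\\-p^T&\tau^{-1}\end{bmatrix}.
\]
Taking Schur complements, we have, uniformly on $\cC$,
\[
f(X)=c_\tau+\phi(U)-\phi(\bar U)+\lambda\tau\big(z-(x-p)^T(U-\bar U+S^{-1})^{-1}(x-p)\big)+O(\tau^2).
\]
Here $c_\tau$ is a constant, and
\[
\phi(U)=-\log\det(U-\bar U+\lambda^{-1}S^{-1})+\lambda\log\det(U-\bar U+S^{-1}).
\]
The function $\phi$ is an objective of the form \eqref{eq:prob} in dimension $n-1$, and $\nabla\phi(\bar U)=0$.
By Theorem~\ref{thm:main}, applied to large intervals, $\bar U$ is its unique PSD minimizer.
By compactness, the minima of $(f-c_\tau)/(\lambda\tau)$ over $\cC_+,\cC_-,\cC_0$ therefore tend to $m_+,m_-,m_0$ as $\tau\to0$.
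For small $\tau$, after exchanging the two sides if necessary,
\[
\min_{\cC_0}f>\min_{\cC_+}f>\min_{\cC_-}f .
\]
These inequalities persist in a neighborhood of $(\Sigma_1,\Sigma_2)$.
A minimizer over $\cC_+$ has $\xi>0$, so it is a local minimizer of \eqref{eq:prob} that is not global.
If $X^{(0)}\in\cC_+$ and $f(X^{(0)})<\min_{\cC_0}f$, then by \eqref{eq:segment} no segment between consecutive iterates meets $\cC_0$.
All iterates thus remain in $\cC_+$.
\end{proof}

For $n\ge2$, the theorem applies to $\{X\succeq0\mid\tr X=1\}$ and to the set of correlation matrices, with $A=-I$ and $\bar X$ a multiple of $I$.
It also gives a dichotomy for linear inequalities.

\begin{prop}\label{prop:linear}
Let $n\ge2$, and suppose that
\[
\cC=\{X\mid0\preceq X\preceq C,\ \ip{A_j}X\le b_j\text{ for }j=1,\dots,m\}
\]
has nonempty interior and that none of the $m$ inequalities is redundant.
If every $A_j$ is PSD, DCA converges linearly to the global optimum for all data.
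Otherwise the conclusion of Theorem~\ref{thm:trap} holds.
\end{prop}

\begin{proof}
In the first case $\cC$ is mean-closed.
Otherwise, choose $j$ and $w$ with $w^TA_jw<0$.
Join an interior point of $\cC$ to a point that violates only the $j$th inequality.
The segment meets the $j$th hyperplane at a point $\bar X$ where all other constraints are strict.
Apply Theorem~\ref{thm:trap} with $A=A_j$ and a small $u\ne0$ orthogonal to $A_jw$.
\end{proof}

\section{Complexity lower bounds}\label{sec:hard}

Throughout this section, $\lambda>1$ is a fixed rational number.
Both reductions use the following expansion.

\begin{prop}\label{prop:taylor}
Let $0<\epsilon\le1$ and $X\succeq0$, and suppose $\Sigma_1^{-1}=\epsilon F_1+\epsilon^2F_0$ and $\Sigma_2^{-1}=\epsilon F_2$ are positive definite.
Let $\Lambda\ge\lambda$ bound the spectral norms of $F_0,F_1,F_2$, and $X$.
Then
\[
\big|f(X)-f(0)-\epsilon\ip{\lambda F_2-F_1}X-\epsilon^2q(X)\big|\le5n\Lambda^7\epsilon^3,
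\]
where $q(X)=\frac12\tr(F_1XF_1X)-\frac\lambda2\tr(F_2XF_2X)-\ip{F_0}X$.
\end{prop}

\begin{proof}
Apply $|\log(1+u)-u+u^2/2|\le u^3/3$, $u\ge0$, to the eigenvalues of $\Sigma_1^{-1}X$ and $\Sigma_2^{-1}X$.
These are at most $2\epsilon\Lambda^2$ and $\epsilon\Lambda^2$, so the remainders contribute at most $3n\Lambda^7\epsilon^3$.
The terms of $\frac12\tr((\Sigma_1^{-1}X)^2)$ that contain $F_0$ contribute at most $\frac32n\Lambda^4\epsilon^3$.
\end{proof}

The constant $f(0)$ can be evaluated to polynomially many bits in polynomial time, so it suffices to prove hardness for $f^\star-f(0)$.

\subsection{A lower bound on one diagonal entry}

The constraints $X_{nn}\le\frac12$ and $X\succeq\frac12e_ne_n^T$ both define mean-closed sets.
The constraint $X_{nn}\ge\frac12$ behaves very differently.

\begin{theorem}\label{thm:entry}
Let $\cC=\{X\in\bS^n\mid0\preceq X\preceq I,\ X_{nn}\ge\frac12\}$.
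Given rational $\Sigma_1,\Sigma_2\succ0$ and a tolerance $\varepsilon>0$, all written in binary, it is NP-hard to compute $f^\star$ to within $\varepsilon$.
\end{theorem}

\begin{proof}
We reduce from the NP-complete partition problem \cite{Kar72}: given $w\in\mathbb Z^m$, decide whether $w^Ts=0$ for some $s\in\{\pm1\}^m$.

\emph{The feasible set.}
Let $t_i=i+1$, $T=\diag(t_1,\dots,t_m)$, and $K_{ij}=1/(t_i^2+t_j^2)$.
The Cauchy matrix $K$ is positive definite, and its entries are at most $\frac18$.
Put
\[
\delta=\frac1{1+\|w\|_2^2\tr K^{-1}},\qquad\eta=\frac\delta{4\|w\|_2^2+8m^2},\qquad r=\lceil m/\eta\rceil,
\]
and
\[
Y^\circ=r^2\begin{bmatrix}T^2&-T\\-T&I\end{bmatrix},\qquad
C_0=2r^2\begin{bmatrix}T^2&0\\0&I\end{bmatrix},\qquad
U_\pm=\begin{bmatrix}I\\\pm T\end{bmatrix}.
\]
Then $Y^\circ U_+=0$ and $(C_0-Y^\circ)U_-=0$.
With $n=2m+1$, we work on the set of matrices
\[
Z=\begin{bmatrix}Y&x\\x^T&z\end{bmatrix},\qquad0\preceq Z\preceq\diag(C_0,2),\qquad z\ge1 .
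\]
The rational change of variables $Z=2\Theta X\Theta$, with $\Theta=\diag(rT,rI,1)$, identifies this set with $\cC$.

\emph{A model objective.}
Write $E=Y-Y^\circ$, with $m\times m$ blocks $E_{11},E_{12},E_{22}$, and let
\[
G=\tfrac12(U_+^TEU_+-U_-^TEU_-)=E_{12}T+TE_{12}^T .
\]
Let $\omega$ be any function with $\omega(1)=0$ and $\omega(z)\ge m\|C_0\|_\op(z-1)$ on $[1,2]$.
Define
\[
\Phi(Z)=\|E\|_F^2+\ip{ww^T-2\diag(K\ones)}G+\ones^TK\ones+m(\tr G-\|x\|_2^2)+\omega(z).
\]
We claim that $\min\Phi\ge\delta$ if there is no partition, and $\min\Phi\le\delta/4$ if there is one.

Let $Z$ be feasible, and split $x/\sqrt z=(y,y')$ into two vectors of length $m$.
Since $2-z\le z$, Schur complements give $Y\succeq xx^T/z$ and $C_0-Y\succeq xx^T/z$.
Compress the first inequality by $U_+$ and the second by $U_-$, and average.
This yields
\[
\Xi:=G-yy^T\succeq(Ty')(Ty')^T,\qquad\text{so}\quad\|y'\|_2^2\le\tfrac14\tr\Xi .
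\]
Moreover $\|x\|_2^2/z\le\|C_0\|_\op$, and therefore
\begin{equation}\label{eq:p1}
m(\tr G-\|x\|_2^2)+\omega(z)\ge m(\tr G-\|x\|_2^2/z)\ge\tfrac{3m}4\tr\Xi .
\end{equation}
Next, apply the Cauchy--Schwarz inequality to $G_{ij}=t_j(E_{12})_{ij}+t_i(E_{12})_{ji}$.
It gives
\begin{equation}\label{eq:p2}
\|E\|_F^2\ge2\|E_{12}\|_F^2\ge\sum_{i,j}K_{ij}G_{ij}^2\ge\sum_{i,j}K_{ij}y_i^2y_j^2 .
\end{equation}
The last step holds because $\sum_{i,j}K_{ij}\Xi_{ij}y_iy_j\ge0$ by the Schur product theorem.
Finally, $(K\ones)_i\le m/8$, so
\begin{equation}\label{eq:p3}
\ip{ww^T-2\diag(K\ones)}G\ge(w^Ty)^2-2\sum_{i,j}K_{ij}y_i^2-\tfrac m4\tr\Xi .
\end{equation}
Adding \eqref{eq:p1}--\eqref{eq:p3} shows that $\Phi(Z)\ge v^TKv+(w^Ty)^2$, where $v_i=y_i^2-1$.
Let $s$ be a sign vector with $s_iy_i\ge0$, so that $|y_i-s_i|\le|v_i|$.
If there is no partition, then
\[
1\le|w^Ts|\le|w^Ty|+\|w\|_2\|v\|_2\le\big((1+\|w\|_2^2\tr K^{-1})\,\Phi(Z)\big)^{1/2},
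\]
and hence $\Phi(Z)\ge\delta$.

Conversely, suppose $w^Ts=0$.
Take $z=1$, $x=(s,0)$, $E_{11}=E_{22}=0$, and
\[
(E_{12})_{ij}=t_jK_{ij}(ss^T+\eta I)_{ij}.
\]
Then $G=ss^T+\eta I$, and the first two inequalities in \eqref{eq:p2} are equalities.
Thus
\[
\Phi(Z)\le\eta(3\tr K+\|w\|_2^2+m^2)\le\delta/4 .
\]
To check feasibility, complete the columns of $U_+$, respectively $U_-$, to a basis with the last $m$ unit vectors.
In these bases the quadratic forms $Y-xx^T$ and $C_0-Y-xx^T$ are
\[
\begin{bmatrix}\eta I&\pm E_{12}\\\pm E_{12}^T&r^2I\end{bmatrix}.
\]
Both are PSD because $\|E_{12}\|_F^2\le m^2\le\eta r^2$.
The claim is proved.

\emph{The log-determinant objective.}
Up to a known rational constant, $\Phi(Z)$ equals $\|Y\|_F^2-\ip AY-m\|x\|_2^2+\omega(z)$ for a rational symmetric matrix $A$.
Let $c=\lambda(\lambda-1)/2$ and $\beta=cm/\lambda$.
Apply Proposition~\ref{prop:taylor} in the variable $Z$, with
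\[
F_1=\diag(\lambda I,0),\qquad F_2=\diag(I,\beta),\qquad F_0=c\diag(A,1).
\]
Choose an integer $\Lambda\ge\lambda$ that bounds the norms of these matrices and of $\diag(C_0,2)$, and set
\[
\epsilon=\min\{1/(4\Lambda),\ c\delta/(40n\Lambda^7)\}.
\]
Then $\Sigma_1,\Sigma_2\succ0$, and with an error of at most $\delta/8$,
\[
\frac{f(Z)-f(0)}{c\epsilon^2}\approx\|Y\|_F^2-\ip AY-m\|x\|_2^2+\Big(\frac m\epsilon-1\Big)z-\frac{m\beta}2z^2 .
\]
The sum of the last two terms has derivative at least $m\Lambda$ on $[1,2]$.
So the right-hand side is $\Phi(Z)$ plus a known constant, for an admissible $\omega$.
An approximation of $f^\star-f(0)$ to within $c\epsilon^2\delta/8$ therefore decides the partition problem.
All numbers in the construction have polynomial bit length and can be computed in polynomial time.
\end{proof}

This reduction uses ill-conditioned data and an exponentially small tolerance.
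The next one needs neither, but its constraint matrix has full rank.

\subsection{A lower bound on a weighted trace}\label{sec:apx}

\begin{theorem}\label{thm:apx}
There are constants $\kappa_0,\varepsilon_0>0$, depending only on $\lambda$, with the following property.
Given rational matrices $A,\Sigma_1,\Sigma_2\in\bS^n$ with eigenvalues in $[1/\kappa_0,\kappa_0]$, it is NP-hard to compute $f^\star$ to within $\varepsilon_0n$ for
\[
\cC=\{X\mid0\preceq X\preceq I,\ \ip AX\ge\tfrac12\tr A\}.
\]
\end{theorem}

The proof relies on three known facts.
\begin{enumerate}
\item There is a $\rho>0$ such that approximating the maximum cut of a cubic graph on $p$ vertices to within $\rho p$ is NP-hard \cite{BK99}.
\item For a prime $r\equiv3\pmod4$, there are $r$ explicit vectors in $\{\pm1\}^{r+1}$ that are orthogonal to each other and to $\ones$ \cite{Pal33}.
\item The Cayley graphs of $\mathrm{SL}_2(\mathbb F_r)$ with generators $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ have a spectral gap bounded below independently of the prime $r$ \cite[\S4.4]{Lub94}.
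\end{enumerate}
Let $u_1,u_2$ be the permutation matrices of these generators on the $d=r+1$ points of the projective line.
The action is doubly transitive, so the matrices commuting with both are the combinations of $I$ and $J=\ones\ones^T$.
The spectral gap applies to every orthogonal representation, in particular to conjugation.
Hence there is an absolute constant $c_0>0$ such that, in the Frobenius norm,
\begin{equation}\label{eq:gap}
\|[u_1,W]\|_F^2+\|[u_2,W]\|_F^2\ge c_0\dist(W,\operatorname{span}\{I,J\})^2\quad\text{for all }W\in\mathbb R^{d\times d}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Take a cubic graph on $p$ vertices with maximum cut $\gamma$.
By using two disjoint copies, we may assume that some maximum cut has sides of equal size.
Choose a prime $r\equiv3\pmod4$ with $p\le r=O(p)$, and put $d=r+1$ and $n_0=pd$.
A \emph{symmetry} is a symmetric orthogonal matrix.

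\emph{Encoding cuts by a fixed number of matrices.}
Split the edges greedily into five matchings.
Let $\Pi_j$ be the Kronecker product of $I_d$ with the permutation matrix that exchanges the endpoints of each edge in the $j$th matching, acting on $\mathbb R^p\otimes\mathbb R^d$.
Assign to each vertex $v$ a different sign vector from the second fact, and let $D_v$ be the corresponding diagonal matrix.
Define
\[
U_1=I_p\otimes u_1,\qquad U_2=I_p\otimes u_2,\qquad U_3=\diag(D_1,\dots,D_p),
\]
and let $\mathcal D=\{\diag(s)\otimes I_d\mid s\in\mathbb R^p\}$.

Write a $d\times d$ block of a matrix $Q$ as $Q_{vw}=W+W'$, where $W=aI+bJ$ and $W'$ is orthogonal to $I$ and $J$.
Counting sign disagreements shows that $\|D_vW-WD_w\|_F^2$ equals $2\|W\|_F^2$ if $v\ne w$, and $2\|bJ\|_F^2$ if $v=w$.
So the distance from $Q_{vw}$ to $\{0\}$ if $v\neq w$, or to $\mathbb RI$ if $v=w$, is at most
\[
3\|W'\|_F+\|D_vQ_{vw}-Q_{vw}D_w\|_F .
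\]
With \eqref{eq:gap} and $c_1=1+9/c_0$, this gives $\dist(Q,\mathcal D)^2\le c_1\sum_{j=1}^3\|[U_j,Q]\|_F^2$.

Now let $Q$ be a symmetry.
Its projection on $\mathcal D$ is $\diag(s)\otimes I_d$ with $s\in[-1,1]^p$.
Conjugation by $\Pi_j$ preserves both $\mathcal D$ and its orthogonal complement.
Summing over the edges $vw$ of the graph, we obtain
\[
\sum_{j=1}^5\|[\Pi_j,Q]\|_F^2\le2d\sum_{vw}(s_v-s_w)^2+20\dist(Q,\mathcal D)^2\le8d\gamma+20\dist(Q,\mathcal D)^2 .
\]
Since $\|Q\Pi_j+\Pi_jQ\|_F^2=4n_0-\|[\Pi_j,Q]\|_F^2$, it follows that
\begin{equation}\label{eq:cut}
\sum_{j=1}^5\|Q\Pi_j+\Pi_jQ\|_F^2+20c_1\sum_{j=1}^3\|[U_j,Q]\|_F^2\ge20n_0-8d\gamma .
\end{equation}
Equality holds when $Q=\diag(s)\otimes I_d$ and $s$ is a maximum cut.

\emph{Reduction to two matrices.}
Fix an integer $\ell\ge8$ with $\ell^2\ge80c_1$.
Form an auxiliary graph on 20 nodes, consisting of five triangles and three four-cycles that share only a root node $0$.
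Orient each cycle, and give each edge $ab$ a weight $\omega_{ab}$ and an orthogonal matrix $O_{ab}$.
Starting from the root, the $j$th triangle has matrices $I,I,\Pi_j$ and weights $\ell,\ell,1$.
The $j$th four-cycle has matrices $I,I,I,U_j$, all with weight $\ell$.

Let $n=20n_0$.
Let $M\in\bS^n$ have blocks $M_{ab}=M_{ba}^T=\omega_{ab}O_{ab}$ on the edges and zero blocks elsewhere, so that $\|M\|_\op\le16\ell$.
Let $B=\diag(1,\dots,20)\otimes I_{n_0}$.
For a block-diagonal symmetry $Q$ with blocks $Q_a$,
\[
\|[M,Q]\|_F^2=8(22\ell^2+5)n_0-2\sum_{ab}\omega_{ab}^2\|Q_aO_{ab}+O_{ab}Q_b\|_F^2 .
\]
Apply the triangle inequality and the Cauchy--Schwarz inequality around each cycle.
The $j$th triangle contributes at least $(1+2/\ell^2)^{-1}\|Q_0\Pi_j+\Pi_jQ_0\|_F^2$ to the last sum, and the $j$th four-cycle contributes at least $\frac{\ell^2}4\|[U_j,Q_0]\|_F^2$.
By \eqref{eq:cut}, the sum is at least $20n_0-8d\gamma-40n_0/\ell^2$.
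Hence
\begin{equation}\label{eq:block}
\|[M,Q]\|_F^2\le\Gamma+80n_0/\ell^2,\qquad\Gamma:=176\ell^2n_0+16d\gamma .
\end{equation}
By convexity, \eqref{eq:block} holds for all symmetric block-diagonal $Q$ with $\|Q\|_\op\le1$.
The value $\Gamma$ is attained by a diagonal symmetry $\hat Q$ whose blocks have zero trace.
To construct it, take $\hat Q_0$ from a maximum cut with equal sides and alternate its sign along each cycle.

Let $Q$ be an arbitrary symmetry of order $n$, with block-diagonal part $Q'$.
Then $\|Q-Q'\|_F\le\|[B,Q]\|_F$, and so
\[
\|[M,Q]\|_F\le\|[M,Q']\|_F+32\ell\|[B,Q]\|_F .
\]
The Cauchy--Schwarz inequality and \eqref{eq:block} now give
\begin{equation}\label{eq:two}
\|[M,Q]\|_F^2-\ell^6\|[B,Q]\|_F^2\le\frac{\|[M,Q']\|_F^2}{1-1024/\ell^4}\le\Gamma+c_2n_0/\ell^2
\end{equation}
for an absolute constant $c_2$.

\emph{The log-determinant objective.}
In Proposition~\ref{prop:taylor}, take
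\[
F_1=17\ell I+M,\qquad F_2=33\ell I+\ell^3B,\qquad F_0=\tfrac12(F_1^2-\lambda F_2^2),
\]
and set $A=\lambda F_2-F_1$.
We have $\ell I\preceq F_1\preceq33\ell I\preceq F_2$.
Thus $A\succ0$ and $q$ is concave, so the minimum of $q$ over $0\preceq X\preceq I$ is attained at a projection $X=(I+Q)/2$.
For a projection, $\tr(FXFX)=\tr(F^2X)-\frac12\|[F,X]\|_F^2$ for every symmetric $F$.
Therefore
\[
q(X)=\tfrac1{16}\big(\lambda\ell^6\|[B,Q]\|_F^2-\|[M,Q]\|_F^2\big).
\]
By \eqref{eq:two}, $q\ge-\Gamma/16-c_2n_0/(16\ell^2)$ on $\cC$.

The point $\hat X=(I+\hat Q)/2$ has $q(\hat X)=-\Gamma/16$.
It also has $\ip A{\hat X}=\frac12\tr A$, because the diagonal of $A$ is constant on each block.
Thus $\hat X$ is feasible and minimizes the first-order term in Proposition~\ref{prop:taylor} over $\cC$.
We conclude that
\[
\Big|\frac{f^\star-f(0)-\frac\epsilon2\tr A}{\epsilon^2}+11\ell^2n_0+d\gamma\Big|\le\Big(\frac{c_2}{16\ell^2}+100\Lambda^7\epsilon\Big)n_0,
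\]
where $\Lambda$ depends only on $\ell$ and $\lambda$.
Choose $\ell$ large, and then a small rational $\epsilon$, so that the right-hand side is at most $\rho n_0/2$ and $\epsilon F_1+\epsilon^2F_0\succeq\frac{\epsilon\ell}2I$.
Neither choice depends on the graph, so the eigenvalues of $A,\Sigma_1,\Sigma_2$ lie in a fixed interval $[1/\kappa_0,\kappa_0]$.
With $\varepsilon_0=\rho\epsilon^2/80$, an approximation of $f^\star$ to within $\varepsilon_0n$ determines $\gamma$ to within $\rho p$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the broadcast log-determinant objective, the compact convex sets on which DCA is globally convergent for all data are exactly the mean-closed ones.
These are also exactly the sets on which the extended PL condition of \cite{YJ23} always holds.
They include all the usual upper bounds on power, whereas one linear lower bound can create traps for DCA and make the problem NP-hard.

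Three questions remain open.
We do not know whether every set that is not mean-closed admits a nonglobal local minimizer for some data; Theorem~\ref{thm:trap} shows this only for sets with a suitable flat piece.
We have not characterized the sets that work for one prescribed value of $\lambda$.
Finally, the complexity of the problem in Theorem~\ref{thm:entry} is unknown for well-conditioned data.

\begin{thebibliography}{99}
\small
\bibitem{AdZ23} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). \emph{J. Optim. Theory Appl.}, 2023.
\bibitem{AD69} W.~N. Anderson and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26, 1969.
\bibitem{BU16} K.~Banawan and S.~Ulukus. MIMO wiretap channel under receiver side power constraints with applications to wireless power transfer and cognitive radio. arXiv:1607.01383, 2016.
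\bibitem{BWYY09} H.~H. Bauschke, X.~Wang, J.~Ye, and X.~Yuan. Bregman distances and Chebyshev sets. \emph{J. Approx. Theory}, 159, 2009.
\bibitem{BK99} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{ICALP}, 1999.
\bibitem{FFS23} O.~Faust, H.~Fawzi, and J.~Saunderson. A Bregman divergence view on the difference-of-convex algorithm. In \emph{AISTATS}, 2023.
\bibitem{GN14} Y.~Geng and C.~Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
\bibitem{Har08} A.~W. Harrow. Quantum expanders from any classical Cayley graph expander. \emph{Quantum Inf. Comput.}, 8, 2008.
\bibitem{JGS25} T.~Jiao, Y.~Geng, A.~M.-C. So, Y.~Chu, and Z.~Yang. Gaussian Arimoto--Blahut algorithm for capacity region calculation of Gaussian vector broadcast channels. arXiv:2503.16919, 2025.
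\bibitem{Kar72} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{LLY24} Z.~Lai, L.-H. Lim, and K.~Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.
\bibitem{LNY22} C.~W. Lau, C.~Nair, and C.~Yao. Uniqueness of local maximizers for some non-convex log-determinant optimization problems using information theory. In \emph{IEEE ISIT}, 2022.
\bibitem{Lub94} A.~Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.
\bibitem{MKJ21} A.~Mukherjee, V.~Kumar, E.~Jorswieck, B.~Ottersten, and L.-N. Tran. On the optimality of the stationary solution of secrecy rate maximization for MIMO wiretap channel. arXiv:2105.11415, 2021.
\bibitem{MOT20} A.~Mukherjee, B.~Ottersten, and L.-N. Tran. On the secrecy capacity of MIMO wiretap channels: convex reformulation and efficient numerical methods. arXiv:2012.05667, 2020.
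\bibitem{Pal33} R.~E. A.~C. Paley. On orthogonal matrices. \emph{J. Math. and Phys.}, 12, 1933.
\bibitem{SXW14} Q.~Shi, W.~Xu, J.~Wu, E.~Song, and Y.~Wang. Secure beamforming for MIMO broadcasting with wireless information and power transfer. arXiv:1403.3196, 2014.
\bibitem{WSS06} H.~Weingarten, Y.~Steinberg, and S.~Shamai. The capacity region of the Gaussian multiple-input multiple-output broadcast channel. \emph{IEEE Trans. Inf. Theory}, 52, 2006.
\bibitem{YJ23} C.~Yao and X.~Jiang. A globally convergent difference-of-convex algorithmic framework and application to log-determinant optimization problems. arXiv:2306.02001, 2023.
\end{thebibliography}

\end{document}
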